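\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Short Proofs of Existence and Hardness Results\\ for Fair Repeated Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a repeated matching, $n$ items are matched to $n$ agents in each of $T$ rounds, and the value of an item may depend on how often the agent has had it before. Caragiannis and Narang proved that, for goods and $T\bmod n\in\{0,1,2,n-1\}$, a repeated matching that is envy-free up to one good (EF1) exists and can be computed in polynomial time. We give a proof of a few lines: the items are rotated among the agents, and valuations are consulted in at most two rounds. The same schedule proves their theorem on swap envy-freeness, for mixed items and $T\bmod n\in\{0,1,2,n-2,n-1\}$. We also derive their two hardness theorems from one elementary reduction, which uses history-dependent valuations. For every fixed $T\geq 2$, it shows that maximizing social welfare is NP-hard, and that approximating the maximum social welfare of EF1 repeated matchings within any polynomial-time computable factor is NP-hard. The case $T=2$ of the first statement answers a question of theirs.
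\end{abstract}

\section{Introduction}
Fair division usually treats an allocation as a single decision. Many resources, however, are handed out again and again to the same people, and their usefulness changes with use. Think of a group of musicians who share a set of instruments and exchange them weekly. The first week with an instrument may be spent getting used to it, the next few may be productive, and later ones may add little.

\citet{CN} model this with $n$ agents who are matched to $n$ items in each of $T$ rounds. An agent's value for an item depends on the number of earlier rounds in which she had it. They measure efficiency by {\em social welfare}, and fairness by {\em envy-freeness up to one good} (EF1) or, when values can be negative, by {\em swap envy-freeness} (swapEF). Their main existence theorem says that, for goods, an EF1 repeated matching can be computed in polynomial time whenever $T\bmod n\in\{0,1,2,n-1\}$. It is accompanied by an analogous theorem for swapEF and by an inapproximability theorem for the social welfare of EF1 repeated matchings. We give simpler proofs of all three.

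\subsection{Our Contribution}
We refer to the results of \citet{CN} by their numbers in the arXiv version. Our proofs use none of them. The only external fact they need is the NP-completeness of 3-dimensional matching.

Our starting point is that, for most of the residues in question, the valuations play no role. If the items are simply rotated, any two bundles differ in at most $\min\{r,n-r\}$ copies, where $r=T\bmod n$. A difference of one copy gives EF1 for goods, and a difference of two gives swapEF for mixed items.

For the EF1 theorem (their Theorem~4, our Theorem~\ref{thm:ef1}), this leaves only $r=2$. Here we keep their idea of one forward and one backward picking order. In their algorithm, an agent's second pick depends on her first, and the analysis has three cases. We let her use the same ranking twice, after which one chain of inequalities covers every pair of agents. Their separate algorithm for $r=n-1$ is no longer needed. Nor is the decomposition of a regular bipartite multigraph into perfect matchings, since we specify the rounds directly. The resulting proof works for all valuations that are monotone under inclusion of bundles.

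For the swapEF theorem, which covers $r\in\{0,1,2,n-2,n-1\}$ (their Theorem~11, our Theorem~\ref{thm:swap}), rotation alone suffices. One symmetry argument replaces two algorithms and their case analyses.

Their inapproximability theorem (Theorem~8) gives the factor $O(\min\{n^{1/3-\epsilon},T^{1-\epsilon}\})$. It rests on the hardness of approximating independent set \citep{Z07}, and hence on the theory of probabilistically checkable proofs. We obtain every polynomial-time computable factor, for every fixed $T\geq 2$, by a direct reduction (Theorem~\ref{thm:inapprox}). The same construction shows that welfare maximization is NP-hard for every fixed $T\geq 2$ (Theorem~\ref{thm:sw}). They proved this for $T=3$ and asked about $T=2$.

Our results have two limits. We do not enlarge the sets of residues in the existence theorems. Also, although the statement of their inapproximability theorem does not restrict the valuations, their reduction uses only constant ones, and we do not reprove that refinement. We do recover its main consequence, namely that hardness persists on instances where fairness and efficiency are each easy to achieve (Theorem~\ref{thm:nondec}).

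\subsection{Related Work}
EF1 goes back to \citet{LMMS04} and \citet{B11}. Rotating items is a folklore device, and the case where the number of rounds is a multiple of the number of agents also appears in repeated fair division \citep{ILNN24}. Forward and backward picking is used by \citet{CN} and, for a swap-based fairness notion with two items per agent, by \citet{MMP25}.

It is known that every allocation with two items per agent is swapEF. For additive valuations this is due to \citet{BBV}; see also Theorem~2.6 of \citet{MMP25}. \citet[Theorem~4(i)]{CDDS26} prove it for arbitrary valuations by the symmetry that we use in Section~\ref{sec:swap}. What we add is to apply it to the copies in which two rotated bundles differ.

\citet{CDDS26} also prove, by topological methods, that balanced EF1 allocations exist for inclusion-monotone valuations when $n$ is a prime power, and they point to an addendum with stronger results. Treating copies as distinct items, their theorem yields EF1 repeated matchings for such $n$ and every $T$. It is an existence statement, and does not include the polynomial running time that is required here.

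Our reduction adapts the one of \citet{LST90} for scheduling on unrelated machines, which has a machine for each triple and dummy jobs of several types. The idea of one agent with very large values, held back by the envy of the others, is taken from the reduction of \citet{CN}, who credit \citet{BGJKN19}. For the different objective of egalitarian welfare, \citet{LNT25} show that repeated matching is NP-hard for every $T\geq 2$.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sw} presents the reduction and applies it to social welfare. The EF1 theorem is proved in Section~\ref{sec:ef1}, which can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:both} treats inapproximability, Section~\ref{sec:swap} treats swap envy-freeness, and Section~\ref{sec:open} lists open problems.

\section{Notation and Preliminaries}\label{sec:prelim}
An instance has a set $\A=\{1,\dots,n\}$ of agents, a set $\G$ of $n$ items, a number $T$ of rounds, and a value $v_i(g,t)$ for each $i\in\A$, $g\in\G$, and $t\in\{1,\dots,T\}$. This is what agent $i$ gains from her $t$-th copy of item $g$. A {\em repeated matching} $A$ consists of one perfect matching between $\A$ and $\G$ per round. The {\em bundle} $A_i$ is the multiset of the $T$ copies that agent $i$ receives. If a bundle $B$ has $N(B,g)$ copies of each item $g$, then
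\[v_i(B)=\sum_{g\in\G}\sum_{t=1}^{N(B,g)}v_i(g,t).\]
The {\em social welfare} of $A$ is $\sum_{i\in\A}v_i(A_i)$. We write $B+g$ for adding a copy of $g$ to $B$, and $B-g$ for removing one if there is any. Inclusion and difference of bundles take multiplicities into account.

The items are {\em goods} if all values are non-negative, and {\em mixed} if the values are unrestricted. For goods, valuations are {\em inclusion-monotone}: $B\subseteq B'$ implies $v_i(B)\leq v_i(B')$. A valuation is {\em constant} (respectively, {\em non-decreasing}) if, for each item $g$, the value $v_i(g,t)$ is constant (respectively, non-decreasing) in $t$.

\begin{definition}[EF1]
A repeated matching $A$ is EF1 if, for all agents $i$ and $j$, some item $g$ satisfies $v_i(A_i)\geq v_i(A_j-g)$.
\end{definition}

\begin{definition}[swapEF]
A repeated matching $A$ is swapEF if, for all agents $i$ and $j$ with $v_i(A_i)<v_i(A_j)$, some $g\in A_i$ and $h\in A_j$ satisfy $v_i(A_i-g+h)\geq v_i(A_j-h+g)$.
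\end{definition}

Number the items $0,\dots,n-1$. The {\em rotation} is the repeated matching in which agent $i$ gets item $(i+t)\bmod n$ in round $t$. Let $T=qn+r$ with $0\leq r<n$. The first $qn$ rounds give each agent $q$ copies of every item, and the last $r$ rounds give her $r$ distinct items. One $r$-subset of $\G$ has at most $\min\{r,n-r\}$ elements outside another. So, under the rotation,
\begin{equation}\label{eq:rot}
|A_j\setminus A_i|\leq\min\{r,n-r\}\qquad\text{for all agents $i$ and $j$.}
\end{equation}

\section{Maximizing Social Welfare}\label{sec:sw}
With one round, maximizing social welfare is a weighted matching problem. A second round already makes it hard.

\begin{theorem}\label{thm:sw}
For every fixed $T\geq 2$, it is NP-hard to compute a repeated matching of maximum social welfare, even for goods with values in $\{0,1,2\}$.
\end{theorem}

We reduce from 3-dimensional matching. The input consists of disjoint sets $X$, $Y=\{y_1,\dots,y_k\}$, and $Z=\{z_1,\dots,z_k\}$ with $|X|=k$, and a set $M\subseteq X\times Y\times Z$ of $m$ triples. A {\em solution} is a set of $k$ pairwise disjoint triples of $M$. Deciding whether there is a solution is NP-complete \citep{GJ79}. We may assume that each $x\in X$ lies in $d_x\geq 1$ triples.

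The instance $I(M)$ has a {\em triple agent} for each triple and $k$ {\em padding agents}. Its items are the elements of $Y\cup Z$ and, for each $x\in X$, $d_x-1$ {\em dummy items of type $x$}. Thus there are $m+k$ agents and $2k+(m-k)=m+k$ items. The non-zero values are the following.
\begin{itemize}
\item The triple agent $e=(x,y,z)$ has $v_e(y,1)=v_e(z,T-1)=1$, and $v_e(g,T)=2$ for each dummy item $g$ of type $x$.
\item The $\ell$-th padding agent $p$ has $v_p(y_\ell,T-1)=v_p(z_\ell,1)=1$.
\end{itemize}

\begin{lemma}\label{lem:3dm}
In $I(M)$, no agent values a bundle of at most $T$ copies above $2$. There is a repeated matching that gives every agent value $2$ if and only if $M$ has a solution.
\end{lemma}

\begin{proof}
Consider bundles of at most $T$ copies. The triple agent $(x,y,z)$ reaches value $2$ only with $T$ copies of one dummy item of type $x$, or with one copy of $y$ and $T-1$ copies of $z$. The $\ell$-th padding agent reaches it only with $T-1$ copies of $y_\ell$ and one of $z_\ell$. Each of these bundles already has $T$ copies and is worth exactly $2$. This proves the first claim.

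Suppose that $M$ has a solution. In round $1$, the agents of its triples take their $Y$-items and the padding agents take their $Z$-items. In all later rounds, the former take their $Z$-items and the latter their $Y$-items. For each $x$, the other $d_x-1$ triple agents containing $x$ keep distinct dummy items of type $x$ throughout. Every agent gets value $2$.

Conversely, suppose that every agent gets value $2$. The padding agents leave one copy of each item of $Y$ and $T-1$ copies of each item of $Z$. For each $x$, there are too few dummy items for all $d_x$ triple agents containing $x$. So one of them, say $(x,y,z)$, takes all the remaining copies of both $y$ and $z$. These $k$ triples are pairwise disjoint.
\end{proof}

By Lemma~\ref{lem:3dm}, the maximum social welfare in $I(M)$ is $2(m+k)$ exactly when $M$ has a solution. This proves Theorem~\ref{thm:sw}.

\section{Computing EF1 Repeated Matchings}\label{sec:ef1}
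We now come to the main existence theorem.

\begin{theorem}\label{thm:ef1}
Every instance with goods and $T\bmod n\in\{0,1,2,n-1\}$ has an EF1 repeated matching, and one can be computed in polynomial time.
\end{theorem}

Algorithm~\ref{alg:main} follows the rotation, except in the last two rounds when $T\bmod n=2$.

\begin{algorithm}[!ht]
\KwIn{An instance with $n$ agents and $T$ rounds}
\KwOut{A repeated matching $A$}
\lIf{$T\bmod n\neq 2$}{\Return the rotation}
Follow the rotation for $T-2$ rounds, after which all agents hold the same bundle $S$\;
Let the agents pick in the order $1,\dots,n$ in round $T-1$ and in the order $n,\dots,1$ in round $T$. In both rounds, agent $i$ picks an item $g$ that maximizes $v_i(S+g)$ among those not yet picked in that round\;
\caption{Rotating, with at most two rounds of picking}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ef1}]
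Fix distinct agents $i$ and $j$. If $T\bmod n\neq 2$, then $|A_j\setminus A_i|\leq 1$ by~\eqref{eq:rot}. So $A_j-g\subseteq A_i$ for some item $g$, and $v_i(A_i)\geq v_i(A_j-g)$.

If $T\bmod n=2$, then $i$ picks before $j$ in one of the last two rounds. Let $a$ and $b$ be the picks of $i$ and $j$ in that round, and let $g$ be the pick of $j$ in the other. Since $b$ was available when $i$ chose $a$,
\[v_i(A_i)\geq v_i(S+a)\geq v_i(S+b)=v_i(A_j-g).\]
The algorithm makes $O(n^2)$ comparisons and writes down $nT$ assignments.
\end{proof}

The proof uses only inclusion-monotonicity. It therefore holds for arbitrary inclusion-monotone valuations on bundles, given by value queries, including those with complementarities between different items. For $n\leq 4$, the theorem covers every residue.

\begin{corollary}
Every instance with goods and at most four agents has an EF1 repeated matching.
\end{corollary}

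\section{Can Fair Repeated Matchings Be Efficient?}\label{sec:both}
We next consider the maximum social welfare among EF1 repeated matchings. Let $\rho(n)$ be a positive integer computable in time polynomial in $n$; for example, $\rho(n)=2^n$. Values are encoded in binary. We prove hardness of approximation in its gap form: for a given threshold $L$, it is NP-hard to tell whether some EF1 repeated matching has social welfare at least $\rho(n)L$ or all have social welfare below $L$.

\begin{theorem}\label{thm:inapprox}
For every fixed $T\geq 2$ and every such function $\rho$, it is NP-hard to approximate the maximum social welfare of EF1 repeated matchings within a factor of $\rho(n)$ on instances with $n$ agents, $n$ goods, and $T$ rounds.
\end{theorem}

\begin{proof}
Add a {\em special agent} $s$ and a {\em special item} $g^*$ to $I(M)$, so that $n=m+k+1$. Call the other agents {\em ordinary}. Set $v_s(g^*,T)=4n\rho(n)$ and $v_i(g^*,T-1)=2$ for every ordinary agent $i$. All other new values are $0$.

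If $M$ has a solution, give $g^*$ to $s$ in every round, and give every ordinary agent value $2$ using Lemma~\ref{lem:3dm}. No ordinary agent values any of the bundles above $2$, and $s$ values only her own. This repeated matching has no envy, and its social welfare is at least $4n\rho(n)$.

Conversely, take an EF1 repeated matching of social welfare at least $4n$. Each ordinary agent has value at most $4$, so $s$ has positive value and holds all $T$ copies of $g^*$. Every ordinary agent values $A_s$ at $2$ even after a copy is removed, so EF1 forces her own value to be at least $2$. The ordinary agents hold only items of $I(M)$, and hence $M$ has a solution by Lemma~\ref{lem:3dm}.
\end{proof}

For every $\epsilon>0$, a factor of $O(\min\{n^{1/3-\epsilon},T^{1-\epsilon}\})$ is bounded by a constant when $T=2$. So Theorem~\ref{thm:inapprox} implies Theorem~8 of \citet{CN}. The reduction takes time polynomial in $T$, and thus also applies when $T$ grows with $n$, for example when $T=n$.

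For two rounds, an EF1 repeated matching is easy to find by Theorem~\ref{thm:ef1}. For non-decreasing valuations, so is one of maximum social welfare \citep[Theorem~2]{CN}. A change of values shows that the combined problem stays hard under both restrictions.

\begin{theorem}\label{thm:nondec}
For $T=2$, Theorem~\ref{thm:inapprox} holds even if all valuations are non-decreasing and all but one are constant.
\end{theorem}

\begin{proof}
Keep the agents and items. Assign {\em weight} $1$ to the items of $Y$, $3$ to those of $Z$, $2$ to the dummy items, and $4$ to $g^*$. An ordinary agent now values every copy of an item at its weight if she had a non-zero value for that item before, and at $0$ otherwise. The only non-zero value of $s$ is $v_s(g^*,2)=8n\rho(n)$.

If $M$ has a solution, the repeated matching used above has social welfare at least $8n\rho(n)$ and gives every ordinary agent value $4$. It is EF1, since no single copy is worth more than $4$ to an ordinary agent and $s$ envies nobody.

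Conversely, take an EF1 repeated matching of social welfare at least $8n$. Each ordinary agent has value at most $8$, so $s$ holds both copies of $g^*$. By EF1, each of the $m+k$ ordinary agents has value at least $4$. Their copies have total weight $2(k+3k+2(m-k))=4(m+k)$, so each has value exactly $4$. Hence the $\ell$-th padding agent holds $y_\ell$ and $z_\ell$, and the triple agent $(x,y,z)$ holds either $y$ and $z$ or two dummy copies of type $x$. There are only $2(d_x-1)$ such copies, so for each $x$ some triple agent containing $x$ holds her $y$ and $z$. The padding agents leave one copy of each item of $Y\cup Z$, so these $k$ triples form a solution.
\end{proof}

\section{Swap Envy-Freeness}\label{sec:swap}
For swapEF, the schedule can be fixed before the valuations are known.

\begin{theorem}\label{thm:swap}
On every instance with mixed items and $T\bmod n\in\{0,1,2,n-2,n-1\}$, the rotation is swapEF. In particular, a swapEF repeated matching exists and can be computed in polynomial time.
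\end{theorem}

\begin{proof}
Suppose that $v_i(A_i)<v_i(A_j)$. The two bundles have equal size and, by~\eqref{eq:rot}, differ in one or two copies. If they differ in one, swapping it exchanges the bundles and removes the envy. Otherwise, write $A_i=C+a+b$ and $A_j=C+c+d$, and let
\[P=C+b+c\qquad\text{and}\qquad Q=C+a+d.\]
Swapping $a$ with $c$ gives $P$ to $i$ and $Q$ to $j$. Swapping $b$ with $d$ gives $Q$ to $i$ and $P$ to $j$. One of the two swaps gives $i$ the bundle that she weakly prefers.
\end{proof}

\begin{corollary}
With at most five agents, the rotation is swapEF for mixed items and any number of rounds.
\end{corollary}

The proof uses no property of the valuations, and applies to any repeated matching whose bundles pairwise differ in at most two copies. This includes the output of Algorithm~\ref{alg:main} when $T\bmod n=2$. Hence, under the assumptions of Theorem~\ref{thm:ef1}, that algorithm achieves EF1 and swapEF simultaneously.

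\section{Open Problems}\label{sec:open}
The main question we leave is whether EF1 repeated matchings for goods, or swapEF repeated matchings for mixed items, can be computed in polynomial time for every $T$. For swapEF, a general argument must use more about the valuations than ours does: with arbitrary valuations on bundles of three distinct items, swapEF allocations can fail to exist \citep[Theorem~4(ii)]{CDDS26}. On the side of efficiency, is there an equally elementary proof of polynomial inapproximability when all valuations are constant? And how well can unconstrained social welfare be approximated for goods when there are only two rounds?

\end{document}
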